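\documentclass{article}

\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\vg{{\bar \nu}}
\def\vr{{\bar \nu}^{R}}
\def\PP{{\cal P}}

\title{Network vulnerability by scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vulnerability of a network is the largest value of $|S|-|N(S)|$ over its non-empty independent sets $S$. Bozzo, Franceschet and Rinaldi modelled it as an integer program. They proved that, once one node is forced into $S$, the continuous relaxation has the same optimal value, and each of its optimal solutions yields an optimal set. We give a short proof of this theorem that relies on no other result. It replaces the two variables of each node by their difference and multiplies the differences that are not $\pm 1$ by a common factor. The same argument shows that a single linear program finds an optimal set when the vulnerability is positive.
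\end{abstract}

\section{Introduction} \label{introduction}

A group of actors is in a weak position when its members have no ties with one another and depend on a few outsiders for all their contacts. Bozzo, Franceschet and Rinaldi \cite{BFR} measure this weakness by the number of members minus the number of contacts, and call \textit{vulnerability} of a network the highest score of such a group.

The main theorem of their paper \cite[Theorem 5]{BFR} says that this number, whatever its sign, can be found by linear programming. Take the natural integer model of the problem, force one node into the group, and drop integrality. Then the optimal value does not change and, in any optimal solution, the nodes with membership exactly 1 form a best group containing the forced node.

The difficulty is to show that the fractional part of an optimal solution earns nothing. The original proof does so by matching every fractional node that makes a gain with a neighbor that loses at least as much. The matching comes from Hall's theorem, whose hypothesis is verified by perturbing the solution around a smallest counterexample.

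We show that no matching is needed. Let $z_i$ be the contribution of node $i$ to the objective. In terms of $z$, the three constraints attached to an edge $ij$ collapse to $z_i + z_j \leq 0$, and this inequality is homogeneous. Hence the fractional part can be scaled up, and any gain it made would be scaled up too, against optimality.

Section \ref{informal} shows the idea on two small networks. Section \ref{formal} contains the model, the proof and two consequences, and can be read by itself. Section \ref{related} compares the argument with earlier ones and credits its ingredients, and Section \ref{conclusion} concludes.

\section{Two examples} \label{informal}

In the relaxed model each node $i$ has a degree of membership $x_i$ in the group, and the memberships of adjacent nodes add up to at most 1. The node is charged $y_i$, the largest membership among its neighbors, and contributes $z_i = x_i - y_i$.

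Take first the tree with edges $ka$, $ab$, $bc$, $bd$, where $k$ is the forced node, and the following solution of value $1/3$:
\[
\begin{array}{c|rrrrr}
  & k & a & b & c & d \\ \hline
x & 1 & 0 & 1/3 & 2/3 & 2/3 \\
y & 0 & 1 & 2/3 & 1/3 & 1/3 \\
z & 1 & -1 & -1/3 & 1/3 & 1/3
\end{array}
\]
The fractional nodes $b,c,d$ make a net gain. We cannot scale up their memberships, because $x_b + x_c$ is already 1. We can, however, triple their contributions, which gives the vector $(1,-1,-1,1,1)$. Its positive entries mark the group $\{k,c,d\}$, its negative entries mark the contacts $\{a,b\}$, and the value has risen to 1.

Now add the edge $cd$. The best group containing $k$ becomes $\{k\}$, with score 0. The solution $x = (1,0,\frac12,\frac12,\frac12)$, $y = (0,1,\frac12,\frac12,\frac12)$ also has value 0, so it is optimal by Theorem \ref{main} below. It is an extreme point as well, since the three tight constraints on the triangle determine $x_b,x_c,x_d$. Thus fractional optimal extreme points do occur, and the theorem cannot be proved by showing that the polytope is integral.

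\section{Vulnerability and linear programming} \label{formal}

Throughout, $G = (V,E)$ is a finite simple undirected graph, not necessarily connected. For $S \subseteq V$ we write $N(S)$ for the set of nodes with a neighbor in $S$, and we put $v_G(S) = |S| - |N(S)|$. The set $S$ is \textit{independent} when it is disjoint from $N(S)$. The \textit{vulnerability} $\vg_G$ is the maximum of $v_G(S)$ over the non-empty independent sets.

\subsection{The model} \label{model}

Given a node $k$, the linear program of \cite{BFR} is
\begin{align}
\PP^R_G(k): \qquad \max \ \sum_{i \in V} (x_i - y_i) & \nonumber \\
x_i + x_j \leq 1 & \qquad ij \in E \label{eq:stable} \\
y_j \geq x_i, \quad y_i \geq x_j & \qquad ij \in E \label{eq:cover} \\
0 \leq x_i, y_i \leq 1 & \qquad i \in V \label{eq:bounds} \\
x_k = 1. & \label{eq:root}
\end{align}
Requiring $x$ to be integral gives the integer program $\PP_G(k)$. We call their optimal values $\vr_G(k)$ and $\vg_G(k)$, so that $\vg_G(k) \leq \vr_G(k)$.

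For a fixed $x$, the unique best choice of $y$ is
\begin{equation} \label{eq:besty}
y_i = \max \{ x_j : ij \in E \} \qquad i \in V,
\end{equation}
with $\max \emptyset = 0$. A feasible integral $x$ is the incidence vector of an independent set $S \ni k$, and then (\ref{eq:besty}) is the incidence vector of $N(S)$. Solving $\PP_G(k)$ therefore means maximizing $v_G$ over the independent sets that contain $k$.

The upper bounds in (\ref{eq:bounds}) are left implicit in \cite{BFR}, where graphs are connected. For such graphs the optimal solutions are the same with or without them: $x_i \leq 1$ follows from the other constraints, and $y_i \leq 1$ then follows from (\ref{eq:besty}). We write them down in order to allow isolated nodes.

\subsection{Exactness of the relaxation} \label{exactness}

\begin{theorem}[Bozzo, Franceschet and Rinaldi] \label{main}
Let $k \in V$ and let $(x,y)$ be any optimal solution of $\PP^R_G(k)$. Then $S = \{i \in V : x_i = 1\}$ is an independent set containing $k$, and
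$$v_G(S) = \vg_G(k) = \vr_G(k).$$
In particular, the incidence vectors of $S$ and $N(S)$ form an optimal solution of $\PP_G(k)$.
\end{theorem}

\begin{proof}
The set $S$ contains $k$, and it is independent because $x$ vanishes on $N(S)$ by (\ref{eq:stable}). Put $z = x - y$ and $F = V \setminus (S \cup N(S))$. By (\ref{eq:besty}), we have $z_i = 1$ on $S$ and $z_i = -1$ on $N(S)$, while on $F$ both $x_i$ and $y_i$ lie in $[0,1)$, so that $|z_i| < 1$. Hence
$$\vr_G(k) = v_G(S) + \sigma, \qquad \text{where } \sigma = \sum_{i \in F} z_i.$$

Multiply the entries of $z$ on $F$ by a number $\lambda > 1$ so close to 1 that they stay in $[-1,1]$, and call the resulting vector $w$. Then
\begin{equation} \label{eq:edge}
w_i + w_j \leq 0 \qquad ij \in E.
\end{equation}
Indeed, for an edge inside $F$ the sum is $\lambda(x_i - y_j) + \lambda(x_j - y_i) \leq 0$ by (\ref{eq:cover}), and any other edge has an endpoint in $N(S)$, where $w$ equals $-1$.

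Now set $x'_i = \max(w_i,0)$ and $y'_i = \max(-w_i,0)$. This pair satisfies (\ref{eq:bounds}) and (\ref{eq:root}). It satisfies (\ref{eq:stable}) because at most one term in (\ref{eq:edge}) is positive, and (\ref{eq:cover}) because $w_i \leq -w_j$ and $w_j \leq -w_i$. Its value is $\sum_{i \in V} w_i = v_G(S) + \lambda\sigma$, so the optimality of $(x,y)$ forces $\sigma \leq 0$. Therefore $\vr_G(k) \leq v_G(S) \leq \vg_G(k) \leq \vr_G(k)$.
\end{proof}

\subsection{Finding a most vulnerable set} \label{computation}

The algorithmic conclusion of \cite{BFR} follows as it does there.

\begin{corollary} \label{poly}
A non-empty independent set $S$ with $v_G(S) = \vg_G$ can be found in polynomial time.
\end{corollary}

\begin{proof}
An optimal solution of a feasible and bounded rational linear program can be found in time polynomial in its encoding length \cite{K}. Solve $\PP^R_G(k)$ for each $k$ and keep the best of the sets given by Theorem \ref{main}. Its value is $\max_{k} \vg_G(k) = \vg_G$.
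\end{proof}

Let $\PP^R_G$ be the linear program in which (\ref{eq:root}) is replaced by $\sum_{i \in V} x_i \geq 1$. A remark in \cite{BFR}, whose proof is not written out, says that this one program suffices when $\vg_G > 0$. Our argument covers that case too.

\begin{corollary} \label{single}
If $|V| \geq 2$, the optimal value of $\PP^R_G$ is $\max(\vg_G,0)$. If moreover $\vg_G > 0$, then for every optimal solution $(x,y)$ the set $S = \{i \in V : x_i = 1\}$ is independent and non-empty, and $v_G(S) = \vg_G$.
\end{corollary}

\begin{proof}
Let ${\cal Q}$ be the program with constraints (\ref{eq:stable})--(\ref{eq:bounds}) only. The proof of Theorem \ref{main}, with the references to $k$ deleted, shows that for every optimal solution of ${\cal Q}$ the set $S$ is independent, though possibly empty, and that the optimal value is at most $v_G(S)$. Every independent set gives a feasible solution of ${\cal Q}$, so this value equals $v_G(S) = \max(\vg_G,0)$.

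The more constrained program $\PP^R_G$ attains the same value: at a most vulnerable set if $\vg_G > 0$, and at the point with all coordinates $\frac12$ otherwise. Hence its optimal solutions are optimal for ${\cal Q}$, and both claims follow.
\end{proof}

The second claim needs $\vg_G > 0$, since otherwise the point with all coordinates $\frac12$ is optimal and gives $S = \emptyset$.

\section{Related literature} \label{related}

The closest work is \cite{BFR}, which contains the only earlier proof of Theorem \ref{main} that we know of. The model, the choice of $S$, identity (\ref{eq:besty}) and the aim of bounding the remaining contributions by zero are all taken from there. The inequality $z_i + z_j \leq 0$ is also used there, on the edges of a matching. To obtain the bound, that proof takes three steps:

\begin{enumerate}
\item it isolates the nodes outside $S$ with $x_i > y_i$ and supposes that some subset of them, chosen as small as possible, violates Hall's condition in the graph without $N(S)$;
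\item it shifts four classes of variables by $\pm\delta$ and reaches a contradiction in two cases, using minimality to account for the variables that are already zero;
\item it applies Hall's theorem and sums the contributions along the resulting matching.
\end{enumerate}

One multiplication replaces all three. Variables at zero need no special treatment, because $x'$ and $y'$ are rebuilt from $w$.

When the empty set is allowed, the independent sets that maximize $v_G$ are known as \textit{critical independent sets}. Zhang \cite{Z} showed that one can be found in polynomial time, and Ageev \cite{A} gave a reduction to minimum cut. A familiar device in this subject, also used in \cite[Proposition 1]{BFR}, makes a set $T$ independent by passing to $T \setminus N(T)$. Taking positive and negative parts of $x-y$ is its fractional analogue.

Our perturbation has a classical ancestor as well. The vector with entries $(1 - z_i)/2$ is a fractional vertex cover, and scaling $z$ on $F$ pushes its fractional entries away from $\frac12$. Moving entries towards and away from $\frac12$ is the standard way to prove that basic fractional vertex covers are half-integral, a property studied by Nemhauser and Trotter \cite{NT74,NT75}. What we add is the passage from $(x,y)$ to $z$ and back, together with the observation that a multiplicative move compares an arbitrary optimal solution directly with $v_G(S)$.

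In parameterized complexity, $-\vg_G$ is called the minimum \textit{surplus} of $G$. Lokshtanov, Narayanaswamy, Raman, Ramanujan and Saurabh \cite{LNRRS} find sets of minimum surplus by fixing variables in the vertex cover relaxation. Harris and Narayanaswamy \cite[Propositions 4, 6 and 7]{HN} collect the relevant facts, including polynomial computability, so Corollary \ref{poly} is also known by this route. Those statements concern half-integral or basic solutions of a different program. To deduce Theorem \ref{main} from them one would need, in addition to their proofs, a translation between the two programs and an extension to arbitrary optimal solutions. The proof above uses neither half-integrality nor extreme points.

\section{Conclusion} \label{conclusion}

The relaxation of the vulnerability model with a forced node is exact because its edge constraints become homogeneous when written in terms of node contributions. This gives a direct proof of the theorem of Bozzo, Franceschet and Rinaldi, for every graph and every optimal solution. It also proves their remark that one linear program is enough for networks of positive vulnerability.

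\end{document}
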